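# The Computational Price of Interpretable Support and Overlap Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The population to which an observational study applies can be reported as a Boolean rule of small volume that covers most of the data. We ask whether such rules can be found efficiently in high dimension. Suppose that some list of at most $d$ exclusion criteria on $d$ binary features retains almost all of the data and almost none of the volume. A black-box set of similar quality can then be learned in quasi-polynomial time. We prove that no quasi-polynomial-time algorithm can produce a list of exclusions, *of any length*, that does noticeably better than chance, unless NP has randomized quasi-polynomial algorithms. A similar bound holds when the output may be a DNF rule, a CNF rule, or an intersection of two such rules. Under a planted dense subgraph assumption, the required time rises to $2^{d^{\Omega(1)}}$. The proof nests a constraint satisfaction problem inside itself while keeping the reference measure exactly uniform.

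## 1 INTRODUCTION

A causal conclusion drawn from observational data applies only to subjects who resemble those in the study. Oberst et al. (2020) proposed to describe these subjects with Boolean rules. Their method, OverRule, starts by seeking a rule of minimum volume that covers a fraction $\alpha$ of the data. They bound the statistical error of the exact minimizer, search for it heuristically, and leave open how the approach scales with dimension. Two situations show what is at stake.

*Scenario 1: Recovering eligibility criteria.* A cohort was assembled using exclusion criteria, which were ignored for a small share of subjects. An analyst sees only the records. She would accept any list of exclusions, however long, that retains most subjects and removes most of the covariate space.

*Scenario 2: Explaining a black box.* A one-class classifier has already found a set with high coverage and negligible volume. A rule of the same quality is known to exist. The analyst would like to replace the classifier with rules.

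We show that both tasks are intractable. Our contributions are these: (i) We prove, from a worst-case assumption, that support rules cannot be learned in quasi-polynomial time, even with no limit on their size and with almost trivial accuracy. (ii) We observe that known tools solve the same problem in quasi-polynomial time with a black-box output, so the difficulty comes from the required form of the answer. (iii) We raise the lower bound to $2^{d^{\Omega(1)}}$ under an average-case assumption.

## 2 RELATED WORK

The statistical theory of minimum-volume sets is developed by Scott and Nowak (2006). The closest computational result is due to Gao et al. (2025), who separate proper from improper learning of minimum-volume balls. Their lower bounds require the output to be a single ball and concern the volume ratio. When some coverage may be given up, they assume the Small Set Expansion hypothesis. Our bound allows outputs of any size, allows a loss of coverage, and separates normalized volume near $0$ from volume near $1$.

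Hardness of learning with rule-based hypotheses goes back to Pitt and Valiant (1988), whose result Dziugaite et al. (2020) read as a cost of interpretability. Stronger bounds for DNF hypotheses were given by Alekhnovich et al. (2008), Khot and Saket (2008), and Koch et al. (2023). These reductions design the distributions of both classes. In support estimation, one class must be uniform. Feldman (2009) proves hardness under the uniform distribution, for hypotheses only slightly larger than the target. With no size limit, uniformity has instead led to quasi-polynomial algorithms (Verbeurgt, 1990; De et al., 2015). To our knowledge, no earlier lower bound for support rules exceeds the running time of a black-box learner.

Volume acts as a counting constraint, which suggests reducing from densest subgraph. We take that route in Theorem 2. The worst-case bound of Manurangsi (2017) for densest subgraph does not exclude quasi-polynomial time, so Theorem 1 requires a different construction.

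Several of our ingredients are standard. The cost of using many values per variable comes from minimization Label Cover (Arora et al., 1997). Hashing followed by a hybrid argument is common in pseudorandomness (e.g., Meka and Zuckerman, 2013). Lemmas S2 and S6 are simple local couplings, in the spirit of Alekseev et al. (2025).

## 3 DEFINING THE PROBLEM

Let $P$ be a distribution on $\{0,1\}^d$ and let $V(C)=|C|/2^d$ be normalized volume. A *clause* is a conjunction of literals, and its *degree* is their number. An *inclusion rule* (DNF) is a union of clauses. An *exclusion rule* (CNF) is the complement of an inclusion rule. The degree of a rule is the largest degree of its clauses. Logarithms are in base $2$, and *quasi-polynomial* means $2^{(\log d)^{O(1)}}$.

We call $P$ **$\gamma$-describable** if some exclusion rule $C^*$ with at most $d$ clauses satisfies
$$P(C^*)\ge 1-\gamma,\qquad V(C^*)\le d^{-2}. \tag{1}$$
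An algorithm receives independent samples from such a $P$ and must succeed with probability $2/3$. We consider two tasks.

- **(T.1)** Output an exclusion rule $C$ with $V(C)\le P(C)-\gamma$.
- **(T.2)** Output two rules, each of either form, whose intersection $C$ satisfies $1-V(C)\ge 4\,(1-P(C))+\gamma$.

Only the running time limits the size of the output. Task (T.1) asks for any fixed advantage over chance. It also covers decision trees, since a tree is an exclusion rule with one clause per rejecting leaf.

Task (T.2) allows the final form of OverRule, which intersects a support rule with a propensity rule. If treatment is assigned by a fair coin, the overlap set equals the support set. Our bounds therefore apply to overlap estimation even when the propensity is known.

## 4 THE COST OF BOOLEAN RULES

### 4.1 Black-Box Estimation

The next statement combines the sandwiching theorem of Bazzi (2009) with the linear programming method of Kanade and Thaler (2014). We include it as a baseline. All proofs are in the supplement.

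**Proposition 1.** *Given samples from any $P$, one can find in time $d^{O(\log^2(s/\gamma))}$, with probability at least $2/3$, a polynomial threshold set $\hat C$ such that*
$$P(\hat C)-V(\hat C)\ \ge\ P(C)-V(C)-\gamma$$
*for every rule $C$, of either form, with at most $s$ clauses.*

For a $\gamma$-describable $P$ and large $d$, this gives $1-P(\hat C)+V(\hat C)\le3\gamma$. Hence $\hat C$ meets the inequalities in both tasks whenever $\gamma\le1/16$.

### 4.2 Estimation with Rules

**Theorem 1.** *Assume that 3SAT has no bounded-error randomized quasi-polynomial-time algorithm. For every fixed $\gamma\in(0,1)$, neither (T.1) nor (T.2) can be performed in quasi-polynomial time on all $\gamma$-describable distributions. This holds even if the algorithm is given an efficient sampler for $P$.*

For example, take the coverage level $\alpha=0.98$, in the range recommended by Oberst et al. No quasi-polynomial-time method can guarantee an exclusion rule of volume below $0.97$, or an intersection of two rules of volume below $0.91$. Yet a rule of volume at most $d^{-2}$ exists, and Proposition 1 finds a set of volume below $0.01$.

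**Remark.** Swapping class labels turns one form of rule into the other, but it also moves the uniform measure to the other class. This matters computationally. If $C^*$ in (1) were an *inclusion* rule, its nonempty clauses would have degree at least $2\log d$. Shortening them to degree $\lceil2\log d\rceil$ could only increase coverage. Greedy maximum coverage over all clauses of that degree would then find $\lceil d\ln(1/\gamma)\rceil$ clauses with coverage at least $1-3\gamma$ and volume $O(1/d)$, in quasi-polynomial time.

### 4.3 An Exponential Lower Bound

**Assumption 1 (Planted dense subgraph).** There is $c_0>0$ such that no algorithm running in time $2^{n^{c_0}}$ distinguishes, with error probability $o(1)$, between the following graphs on $n$ vertices. In the *null* graph, edges appear independently with probability $n^{-1/2}$. In the *planted* graph, this probability is raised to $n^{-1/4}$ inside a random set of $\lceil n^{2/5}\rceil$ vertices.

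These parameters lie on the hard side of the log-density threshold of Bhaskara et al. (2010). Evidence for hardness in this regime includes lower bounds for low-degree tests (Dhawan et al., 2023) and for sum-of-squares relaxations of degree $n^{\Omega(1)}$ (Jones et al., 2023).

**Theorem 2.** *Under Assumption 1, there is $c>0$ such that, for every fixed $\gamma\in(0,1)$, neither task can be performed in time $2^{d^c}$ on all $\gamma$-describable distributions. For (T.1), this holds even if no two clauses of $C^*$ share a feature.*

### 4.4 Overview of the Reduction

We build a distribution $P_1$ from a constraint satisfaction problem. If the problem is satisfiable, a short union of clauses has volume near $1$ and probability near $0$. Otherwise, every union of clauses of moderate degree has probability almost as large as its volume.

Each tuple of constraints has a rarely active block of features, and each way of satisfying the tuple has a *gate*. Under the uniform measure, some blocks are active and all gates are open. Under $P_1$, many more blocks are active, but their gates are closed unless they use a variable–value pair from a small random set. The gates selected by a single satisfying assignment remain closed. Without such an assignment, a rule must use so many pairs that some selected gate is open.

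A rule can escape by checking many gates at once. We therefore replace every gate with another copy of the construction. After $k$ levels, an escaping clause must check $m^k$ gates, where $m$ is a parameter. The logarithm of the dimension is only $m$ times a polylogarithmic factor. Taking $k$ to be a large constant defeats any given quasi-polynomial running time.

## 5 CONCLUSION

We have shown that requiring a Boolean rule can make support estimation intractable on distributions where a black box succeeds and a short rule exists. Neither a better optimizer nor a weaker complexity penalty removes the obstacle.

Three questions remain open. First, our bounds do not cover general rule lists: on our instances, the *union* of an inclusion rule and an exclusion rule performs well. Second, we do not determine whether inclusion rules can be learned to arbitrarily small additive regret against inclusion rules in quasi-polynomial time. Third, we obtain the bound $2^{d^{\Omega(1)}}$ only from an average-case assumption.

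---

# Supplementary Material

- **Section A** proves Proposition 1.
- **Section B** gives two tools for comparing distributions on unions of clauses.
- **Section C** presents the nested construction.
- **Sections D and E** prove Theorems 1 and 2.

Throughout, $n$ is sufficiently large.

## A Proof of Proposition 1

We use the following result (Bazzi, 2009; Razborov, 2009). For every DNF $f$ with $s$ clauses and every $\varepsilon\in(0,1/2)$, there are polynomials $q_-\le f\le q_+$ on $\{0,1\}^d$, of degree $O(\log^2(s/\varepsilon))$, whose difference has uniform mean at most $\varepsilon$.

Let $C^\circ$ maximize $P-V$ among rules with at most $s$ clauses. Taking $q_+$ or $1-q_-$ gives a polynomial $q^\circ\ge\mathbf 1_{C^\circ}$ of degree at most $D=O(\log^2(s/\gamma))$, with uniform mean at most $V(C^\circ)+\gamma/100$.

Draw $r=O((d+1)^D/\gamma^2)$ samples $x_i$ from $P$ and $r$ uniform samples $x_i'$. By linear programming, minimize
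$$F(q)=\frac1r\sum_i(1-q(x_i))_++\frac1r\sum_i (q(x_i'))_+$$
over polynomials of degree at most $D$. Apply Markov's inequality to $q^\circ-\mathbf 1_{C^\circ}\ge0$ and Hoeffding's inequality to $\mathbf 1_{C^\circ}$. With probability at least $0.9$,
$$F(q^\circ)\le1-P(C^\circ)+V(C^\circ)+\gamma/2 .$$

Let $\hat q$ be the minimizer. For $\tau$ uniform in $(0,1)$, the empirical miscoverage plus the empirical volume of $\{\hat q\ge\tau\}$ has expectation at most $F(\hat q)$. Output this set for the empirically best $\tau$. Such sets have VC dimension at most $(d+1)^D$. With probability at least $0.9$, passing from empirical to true values therefore costs at most $\gamma/2$. ∎

## B Comparing Distributions One Cell at a Time

Consider a finite set of *cells*, each with a finite state space. Let $U$ be a product law on their states. A map $c$ from cells to $[H]$ divides the cells into $H$ *classes*. For each $c$, let $N_c$ be a law under which different classes are independent. Let $N$ be the average of $N_c$ over uniformly random $c$.

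**Lemma S1.** *Let $\mathcal F$ be a family of events, each depending on one cell. Suppose that $N_c(g)\ge U(g)-\delta$ for every $c$ and every union $g$ of events from $\mathcal F$ on cells of a single class. Let $h$ be a union of clauses, each an intersection of at most $W$ events from $\mathcal F$ on distinct cells. Then*
$$N(h)\ge U(h)-H\delta-W^2/H .$$

*Proof.* Let $h_c$ retain the clauses whose cells lie in distinct classes. Each clause is retained with probability at least $1-W^2/H$. Fixing one satisfied clause for each point of $h$ gives $\mathbb E_c\,U(h_c)\ge U(h)-W^2/H$.

Now fix $c$ and switch the classes from $U$ to $N_c$ one at a time. Given the states of all other classes, $h_c$ is either certain or a union of events from $\mathcal F$ on the class being switched. Each switch thus loses at most $\delta$. Hence $N_c(h)\ge N_c(h_c)\ge U(h_c)-H\delta$. Average over $c$. ∎

In our applications, each cell $e$ has a *block* $z_e\in\{0,1\}^b$. The cell is *active* if its block is all ones. A law on blocks is *$\pi$-sparse* if it is generated as follows. First draw a random set of active cells that contains each cell with probability at most $\pi$. Then draw the other blocks independently and uniformly from the strings that are not all ones.

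**Lemma S2.** *For each cell $e$, let $Z_e$ be a set of strings that omits the all-ones string. Let $g_0$ be the event that $z_e\in Z_e$ for some $e$. If $N$ is $\pi$-sparse and $U$ is uniform, then $N(g_0)\ge U(g_0)-\pi$.*

*Proof.* Both laws can be sampled by drawing a string $z_e^\circ$ other than all ones for every cell, and then overwriting an independently chosen set of cells with ones. Let $A$ be the event that $z_e^\circ\in Z_e$ for some $e$. Then $U(g_0)\le\Pr(A)$. Given $A$, the first such cell is overwritten under $N$ with probability at most $\pi$. ∎

## C The Nested Construction

### C.1 Questions, answers and probes

We use the PCP theorem (Arora et al., 1998) with $O(\log n)$ parallel repetitions (Raz, 1998), in the following form. A 3CNF formula of size $n$ can be transformed, in time $2^{O(\log^2n)}$, into a set of variables $\mathcal V$, an alphabet $\Sigma$, and a list of constraints $\mathcal E$. Each constraint specifies the allowed pairs of values for two distinct variables.

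- If the formula is satisfiable (the *yes case*), some assignment $\sigma$ satisfies all constraints.
- Otherwise (the *no case*), every assignment satisfies at most an $n^{-11}$ fraction.

We may assume that every constraint has an allowed pair, since otherwise the formula can be rejected at once. By duplicating the list, we may also assume $|\mathcal E|\ge4$. Fix an integer $\Lambda=O(\log^2n)$ with
$$2^\Lambda\ge\max\{2|\mathcal V||\Sigma|,\ |\mathcal E||\Sigma|^2,\ 2n^4\}. \tag{S1}$$

Let $\nu(v)$ be the probability that $v$ is a random endpoint of a random constraint. The *weight* of a set $\mathcal P\subseteq\mathcal V\times\Sigma$ is $\sum_{(v,\xi)\in\mathcal P}\nu(v)$. Say that $\mathcal P$ *covers* a constraint if it contains both variable–value pairs of some allowed assignment to that constraint.

**Lemma S3.** *In the no case, a set of weight at most $n^5$ covers at most half of the constraints.*

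*Proof.* The variables with more than $8n^5$ values in $\mathcal P$ have $\nu$-mass at most $1/8$. They therefore touch at most a quarter of the constraints. Give each variable a uniformly random value from its values in $\mathcal P$, if it has any. Each remaining covered constraint is satisfied with probability at least $1/(64n^{10})$. These constraints thus form at most a $64/n\le1/4$ fraction. ∎

A *question* is a tuple $u\in\mathcal E^t$. An *answer* to $u$ selects an allowed pair of values for each of its $t$ constraints, and it *uses* the resulting variable–value pairs. A *probe* is a random subset of $\mathcal V\times\Sigma$ that contains each $(v,\xi)$ independently with probability $n^{-4}\nu(v)$. A set *hits* an answer if it contains a pair that the answer uses.

**Lemma S4.** *In the no case, let $\mathcal Q\subseteq\mathcal E^t$ have density at least $2^{m\Lambda-t}$. Attach to each $u\in\mathcal Q$ a list of at most $m$ answers. Let $R$ be the union of $m$ independent probes. With probability at least $1-me^{-n}$, there are at least $2^t$ questions in $\mathcal Q$ whose listed answers are all hit by $R$.*

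*Proof.* Pad each list to length $m$, allowing repetitions. Set $\mathcal Q_0=\mathcal Q$. Let $\mathcal Q_i$ consist of the questions in $\mathcal Q_{i-1}$ whose $i$th answer is hit by the $i$th probe.

Condition on the first $i-1$ probes, and suppose that $\mathcal Q_{i-1}$ has density at least $2^{(m-i+1)\Lambda-t}$. This exceeds $2^{1-t}$. Call a variable–value pair *popular* if it is used by the $i$th answers of at least a $2^{-\Lambda}$ fraction of $\mathcal Q_{i-1}$. By (S1), at least half of these answers use only popular pairs. So more than a $2^{-t}$ fraction of all questions consist entirely of constraints covered by the popular pairs. The popular pairs therefore cover more than half of the constraints, and by Lemma S3 their weight exceeds $n^5$.

The $i$th probe thus contains a popular pair except with probability $e^{-n}$. When it does, $|\mathcal Q_i|\ge2^{-\Lambda}|\mathcal Q_{i-1}|$. After $m$ successful steps, $|\mathcal Q_m|\ge2^{-t}|\mathcal E|^t\ge2^t$. ∎

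### C.2 Schemes and refinement

Fix positive integers $m,W\le\sqrt n$. A *scheme* consists of a set of bits, a set $\mathcal L$ of *gates*, and a law $N$ that assigns values to the bits and declares each gate open or closed. Its *reference law* $U$ has uniform bits and all gates open.

A *test* is a union of clauses, each a conjunction of at most $W$ conditions. A condition is either a literal or a statement that a given gate is open. A scheme is **$(M,\delta)$-sound** if
$$N(h)\ge U(h)-\delta$$
for every test $h$ in which each clause mentions fewer than $M$ gates.

The *initial scheme* has no bits and one gate, which is always closed. It is $(1,0)$-sound, because a test that mentions no gate is constant.

To *refine* a scheme, set
$$t=\lceil\log|\mathcal L|\rceil+(m+1)\Lambda, \tag{S2}$$
and choose the integer $b\ge1$ with $n\le2^{-b}|\mathcal E|^t<2n$. For every old gate $\ell$ and question $u\in\mathcal E^t$, create a cell $e=(\ell,u)$ with a block of $b$ new bits. We say that $e$ lies *above* $\ell$. The old bits are kept. The old gates are replaced by new gates $(e,a)$, one for each cell $e=(\ell,u)$ and each answer $a$ to $u$. The new law $N'$ is sampled as follows.

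1. Draw the old bits and old gate states from $N$.
2. Draw a uniform map $c$ from cells to $[n^2]$. Draw independent sets $R_1,\dots,R_{n^2}$, each a union of $m$ independent probes.
3. Draw the blocks independently. Above an open gate, a block is uniform. Above a closed gate, it is all ones with probability $n^{-3}$ and is otherwise uniform on the remaining strings.
4. Close the new gate $(e,a)$ exactly when $e$ lies above a closed gate, $e$ is active, and $R_{c(e)}$ does not hit $a$.

**Lemma S5.** *In the no case, refining an $(M,\delta)$-sound scheme gives an $(mM,\ \delta+3/n)$-sound scheme.*

*Proof.* Let $h$ be a test on the new scheme whose clauses each mention fewer than $mM$ gates. We write $U$ for the reference law of either scheme.

*Step 1: Using the old scheme.* Call an old gate *heavy* for a clause if the clause mentions at least $m$ new gates belonging to cells above it. Each clause has fewer than $M$ heavy gates.

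For a setting $z$ of all new blocks, define a test $h_z$ on the old scheme. Take each clause of $h$ whose literals agree with $z$, and replace it by its literals on old bits together with the conditions that its heavy gates are open. This does not increase the number of conditions. For uniform $z$, soundness gives
$$U(h)=\mathbb E_z\,U(h_z)\le\mathbb E_z\,N(h_z)+\delta. \tag{S3}$$

Let $\omega$ consist of a draw from $N$ together with uniform blocks above its open gates. Define $h_\omega$ by keeping the clauses of $h$ whose literals agree with $\omega$ and whose heavy gates are all open. From these clauses, retain only the conditions on cells above closed gates. Then
$$\mathbb E_z\,N(h_z)=\mathbb E_\omega\,U(h_\omega),\qquad N'(h)\ge\mathbb E_\omega\,N'(h_\omega\mid\omega). \tag{S4}$$
The equality exchanges the order of averaging. The inequality holds because all new gates above open gates are open. By (S3) and (S4), it suffices to show that $N'(h_\omega\mid\omega)\ge U(h_\omega)-3/n$ for each $\omega$.

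*Step 2: Reducing to one class.* Fix $\omega$ and consider only cells above closed gates. The state of a cell consists of its block and the states of its gates. Let $N_c$ be the law of these states under $N'$, given $\omega$ and $c$. Different classes are independent under $N_c$.

Let $\mathcal F$ consist of the conjunctions of conditions on one cell that mention fewer than $m$ gates. No clause kept in $h_\omega$ has a closed heavy gate, so each is an intersection of at most $W$ events from $\mathcal F$ on distinct cells. We will show that
$$N_c(g)\ge U(g)-2n^{-3} \tag{S5}$$
for every union $g$ of events from $\mathcal F$ on one class. Lemma S1 with $H=n^2$ then bounds the total loss by $2/n+W^2/n^2\le3/n$.

*Step 3: Proving (S5).* Let $S$ be the set of cells having an event in $g$ whose literals are satisfied by the all-ones block. Let $g_0$ be the event that some inactive cell satisfies the literals of one of its events in $g$. Then
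$$U(g)\le U(g_0)+2^{-b}|S|.$$
The gates of inactive cells are open, and the blocks are $n^{-3}$-sparse under $N_c$. Lemma S2 gives $N_c(g)\ge N_c(g_0)\ge U(g_0)-n^{-3}$. This proves (S5) if $2^{-b}|S|\le n^{-3}$.

Otherwise,
$$|S|>\frac{2^b}{n^{3}}>\frac{|\mathcal E|^t}{2n^4}\ge2^{-\Lambda}|\mathcal E|^t .$$
For some old gate $\ell$, the set $\mathcal Q=\{u:(\ell,u)\in S\}$ then has density at least $2^{-\Lambda}/|\mathcal L|$. By (S2), this is at least $2^{m\Lambda-t}$. For each $u\in\mathcal Q$, choose one event witnessing $(\ell,u)\in S$, and list the answers whose gates it mentions.

All these cells share the same set $R_i$. By Lemma S4, except with probability $me^{-n}$, at least $2^t\ge n^4$ of them have all their listed answers hit. The blocks are independent of $R_i$, so one of those cells is active except with probability $(1-n^{-3})^{n^4}\le e^{-n}$. Its chosen event then holds. Therefore $N_c(g)\ge1-(m+1)e^{-n}$, which again implies (S5). ∎

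### C.3 The resulting distribution

**Proposition S1.** *Fix an integer $k\ge1$, and put $m=\Lambda^{k+1}$ and $W=m^k-1$. From the formula one can construct a distribution $P_1$ on $d_1$ bits, where $d_1\ge n$ and $\log d_1=O(m^2)$. Construction and sampling take time polynomial in $d_1$, and the following hold.*

*(a) In the yes case, some inclusion rule $f_1$ with at most $d_1$ clauses has $P_1(f_1)\le1/n$ and $V(f_1)\ge1-(k+1)2^{-n}$.*

*(b) In the no case, $P_1(h)\ge V(h)-3k/n$ for every inclusion rule $h$ of degree at most $W$.*

*Proof.* Both $m$ and $W$ are polylogarithmic in $n$, so they are at most $\sqrt n$. Refine the initial scheme $k$ times. Then give each final gate $n$ further bits, which are uniform if the gate is open and all zero if it is closed. Let $P_1$ be the law of all the bits.

*Size.* Let $t_j$ and $\mathcal L_j$ be the tuple length and gate set of the $j$th refinement. We have $t_1=(m+1)\Lambda$. By (S1) and (S2),
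$$\log|\mathcal L_j|\le\log|\mathcal L_{j-1}|+\Lambda t_j\le(\Lambda+1)t_j,\qquad t_{j+1}\le(\Lambda+2)t_j .$$
Thus $\log d_1=O(m\Lambda^{k+1})=O(m^2)$. The first refinement alone creates at least $2^\Lambda$ bits, so every step takes time polynomial in $d_1$.

*Part (a).* Let $\sigma(u)$ be the answer to $u$ given by the satisfying assignment. Starting from the initial gate $\ell_0$, a sequence of questions $(u_1,\dots,u_k)$ defines cells $e_j=(\ell_{j-1},u_j)$ and gates $\ell_j=(e_j,\sigma(u_j))$. For each sequence and each bit of $\ell_k$, the rule $f_1$ has a clause stating that $e_1,\dots,e_k$ are active and that this bit is $1$. The last bit determines the clause, so there are at most $d_1$ clauses.

Under the uniform measure, a given gate has an active cell above it except with probability $(1-2^{-b})^{|\mathcal E|^t}\le e^{-n}$. Choosing active cells level by level therefore reaches a final gate except with probability $ke^{-n}$. That gate has a nonzero bit except with probability $2^{-n}$. This proves the volume bound.

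Under $P_1$, a probe contains a pair of the form $(v,\sigma(v))$ with probability at most $n^{-4}$. There are $kmn^2$ probes, so with probability at least $1-1/n$ none contains such a pair. In that event, if $\ell_{j-1}$ is closed and $e_j$ is active, then $\ell_j$ is closed. Since $\ell_0$ is closed, every clause of $f_1$ fails.

*Part (b).* By Lemma S5, the final scheme, with law $N$, is $(m^k,3k/n)$-sound. Let $y$ be a uniform setting of the bits of the final gates. Form a test $h_y$ by keeping the clauses of $h$ that agree with $y$, and replacing their literals on gate bits by the conditions that those gates are open. Each clause mentions at most $W<m^k$ gates.

We can sample $P_1$ by drawing $y$ independently of the scheme and then zeroing the bits of closed gates. In this coupling, $h_y$ implies $h$. Hence
$$P_1(h)\ge\mathbb E_y\,N(h_y)\ge\mathbb E_y\,U(h_y)-3k/n=V(h)-3k/n. \qquad ∎$$

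## D Proof of Theorem 1

The distribution $P_1$ will defeat exclusion rules. A simpler distribution defeats inclusion rules.

**Lemma S6.** *Let $W\le n$. There are an efficiently sampleable distribution $P_2$ on at most $n^4$ bits and an inclusion rule $f_2$ with at most $2n^3$ clauses such that $P_2(f_2)=0$ and $V(f_2)\ge1-e^{-n}$. Moreover, every inclusion rule $h$ with at most $2^W/n$ clauses satisfies $V(h)\ge P_2(h)-2/n$.*

*Proof.* Take $n2^b$ blocks of $b=\lceil2\log n\rceil$ bits. Under $P_2$, the blocks are independent and uniform on the strings other than all ones. Let $f_2$ state that some block is all ones. The first claims follow directly.

Shorten every clause of $h$ of degree above $W$ to exactly $W$ literals. This gives $h'\supseteq h$ with $V(h')\le V(h)+1/n$. Overwriting each block of a $P_2$-sample with ones, independently with probability $2^{-b}$, produces a uniform sample. A satisfied clause of $h'$ survives this step with probability at least $1-W2^{-b}\ge1-1/n$. So $V(h')\ge P_2(h)-1/n$. ∎

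Suppose that an algorithm performs (T.1) or (T.2) in time $2^{(\log d)^K}$, for some integer $K\ge1$. Apply Proposition S1 with $k=2K+1$, and set $d=n^4d_1$. Since $(\log d)^K=O(m^{2K})$ and $m\ge\log n$, we have
$$2^{(\log d)^K}\le2^W/n .$$
Thus any rule that the algorithm outputs has at most $2^W/n$ clauses.

Place $P_1$ and $P_2$ on disjoint sets of coordinates of $\{0,1\}^d$. Extend each distribution by making all its other coordinates independent and uniform. Their guarantees remain valid, as we see by conditioning on the added coordinates. Use $P=P_1$ for (T.1) and $P=(P_1+P_2)/2$ for (T.2).

**Yes case.** The intersection $f_1\cap f_2$ is an inclusion rule with at most $2n^3d_1\le d$ clauses. Its complement $C^*$ satisfies
$$P(C^*)\ge1-1/n,\qquad V(C^*)\le(k+2)2^{-n}\le d^{-2},$$
where the last step holds because $\log d$ is polylogarithmic in $n$. So $P$ is $\gamma$-describable.

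**No case.** Let $C$ be a rule with at most $2^W/n$ clauses. If $C$ is an exclusion rule, delete from its complement all clauses of degree above $W$. This removes volume at most $1/n$. Proposition S1(b) then gives
$$1-V(C)\le1-P_1(C)+o(1). \tag{S6}$$
So no such rule meets (T.1), even with $\gamma/4$ in place of $\gamma$. If $C$ is an inclusion rule, Lemma S6 gives
$$1-V(C)\le1-P_2(C)+o(1). \tag{S7}$$

For (T.2), let $C=C_1\cap C_2$. Since $C_i\supseteq C$ and $P_j\le2P$, we have $1-P_j(C_i)\le2(1-P(C))$ for all $i,j$. Apply (S6) or (S7) to each $C_i$, according to its form, and add:
$$1-V(C)\le4(1-P(C))+o(1).$$
So no output meets (T.2), even with $\gamma/4$ in place of $\gamma$.

**Deciding satisfiability.** Run the algorithm on $P$, stopping it at its time bound. If it outputs a description of the permitted form, estimate $P(C)$ and $V(C)$ to within $\gamma/100$ by sampling. Accept if the estimates satisfy the task's inequality with $\gamma/2$ in place of $\gamma$. A satisfiable formula is accepted with probability at least $2/3-o(1)$, and an unsatisfiable one with probability $o(1)$. The running time is quasi-polynomial in $n$, contrary to assumption.

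The rational probabilities in the construction can be simulated with fair coins to total variation error $2^{-d}$, which affects none of these conclusions. The reduction knows the resulting sampler and can hand it to the algorithm. ∎

## E Proof of Theorem 2

Given a graph on $n$ vertices, create one cell per edge, with a block of $b=\lceil0.54\log n\rceil$ bits. Add uniform bits to reach dimension $d_1=n^3$. Put $H=\lceil n^{0.01}\rceil$ and $W=\lfloor n^{0.004}\rfloor$.

To sample $P_1$, draw a uniform map $c$ from edges to $[H]$. Draw independent vertex sets $R_1,\dots,R_H$, each containing every vertex independently with probability $n^{-0.42}$. Make an edge $e$ active exactly when $R_{c(e)}$ contains one of its endpoints. Draw the other blocks independently and uniformly from the strings that are not all ones. The law $N_c$ of the blocks given $c$ has independent classes and is $2n^{-0.42}$-sparse.

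**Planted graph.** With high probability, the planted set spans at least $n^{0.55}/3$ edges. Let $f_1$ state that one of these edges is active. Its clauses use disjoint features, and
$$1-V(f_1)\le e^{-n^{0.01}/6},\qquad P_1(f_1)\le H\lceil n^{0.4}\rceil n^{-0.42}=o(1).$$

**Null graph.** Put $r=\lceil n^{0.45}\rceil$. The probability that some $r$ vertices span at least $\sqrt n$ edges is at most $n^r(er^2/n)^{\sqrt n}=o(1)$. Suppose that there are no such vertices.

Let $g$ be a union of single-cell conjunctions on one class. Define $S$ and $g_0$ as in Step 3 of Lemma S5. If $2^{-b}|S|\le n^{-0.02}$, Lemma S2 gives
$$N_c(g)\ge U(g)-n^{-0.02}-2n^{-0.42}.$$
Otherwise $|S|>n^{0.52}$, so the edges in $S$ touch more than $r$ vertices. One of these edges is then active, and $g$ holds, except with probability $e^{-n^{0.03}}$.

In both cases $N_c(g)\ge U(g)-2n^{-0.02}$. By Lemma S1, every inclusion rule $h$ of degree at most $W$ satisfies
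$$P_1(h)\ge V(h)-2Hn^{-0.02}-W^2/H=V(h)-o(1).$$

**The reduction.** These two conclusions take the place of Proposition S1 in Section D, now with $d=n^4d_1=n^7$. In the planted case, take $C^*$ to be the complement of $f_1$ for (T.1), and the complement of $f_1\cap f_2$ for (T.2). Either choice has coverage $1-o(1)$ and volume at most $d^{-2}$. In the null case, (S6) and (S7) hold as before.

Choose the exponent in the theorem to be $c=\min\{c_0,0.003\}/8$. Then $2^{d^c}\le2^W/n$, so an algorithm with this running time yields the test of Section D. Repeating the test $O(\log n)$ times and taking the majority distinguishes the two graphs with error $o(1)$, in time at most $2^{n^{c_0}}$. This contradicts Assumption 1. ∎
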